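# REMOTE BORROWING CONSTRAINTS, PORTFOLIO TURNPIKES AND THE KELLY RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an agent who maximizes the expected utility of final wealth and whose risky positions are limited in proportion to $kW+L$, where $W$ is current wealth. Prices are continuous, risk premia never vanish, and the opportunity set is constant or driven by a nondegenerate diffusion on a torus. We show that the effect of the constraint persists as $L\to\infty$ if the horizon exceeds a critical multiple of $\log L$. With a fixed position limit ($k=0$) and a zero interest rate, every agent whose relative risk aversion is bounded in absolute value follows, in the limit, the Kelly rule while his wealth is $o(L)$. With a credit line ($k>0$) that binds at high wealth, an agent whose utility is eventually comparable to a power with risk aversion $A\neq1$ initially invests as if his risk aversion were strictly between $A$ and $1$. For $A>1$ the critical multiple is exact.

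## I. INTRODUCTION

This paper asks whether a borrowing constraint can be neglected when it is very far from binding. We show that a long-horizon investor cannot neglect it. In the most extreme case a remote constraint removes every trace of his preferences from his current portfolio.

Kelly (1956) and Latané (1959) proposed that long-run investors should maximize the expected growth rate of wealth. Samuelson (1971) and Merton and Samuelson (1974) objected that an agent with constant relative risk aversion (CRRA) $A\ne1$ does not do so at any horizon. Turnpike theorems extended the objection. As the horizon grows, the optimal portfolio converges to that of the CRRA agent whom the investor resembles at high wealth (see Huberman and Ross (1983), Cox and Huang (1992), Huang and Zariphopoulou (1999), Dybvig et al. (1999) and, for incomplete markets, Guasoni et al. (2014)). In these models every strategy can be scaled up without limit.

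Vila and Zariphopoulou (1994) studied a constraint that breaks this scale invariance: the amount invested in the stock cannot exceed an affine function of wealth. With a constant opportunity set, they proved that a CRRA consumer invests less even where the constraint is slack, and they proposed stochastic opportunity sets for further study. They contrasted their result with Grossman and Vila (1992), the work closest to ours. For one stock, constant coefficients and CRRA utility of final wealth, Grossman and Vila found a long-horizon policy that is linear where the constraint is slack. It is more conservative than Merton's if $A<1$ and less so if $A>1$. Tian and Zhu (2020) study a fixed position limit for a CRRA agent.

We keep the affine constraint, with slope $k$ and intercept $L$, and let $L\to\infty$. We allow several stocks, an incomplete market and utility functions that need not be concave. The state variables are assumed to live on a torus, so the market coefficients are bounded. There are three main results.

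First, let $k=0$ and let the interest rate be zero. If the horizon exceeds a critical multiple of $\log L$, every agent with bounded relative risk aversion follows the Kelly rule, in the limit, for as long as his wealth is $o(L)$ (Theorem 2.1). Risk aversion may oscillate or be negative. Thus, at such horizons, Samuelson's objection does not survive a limit on position size, however large the limit is.

Second, let $k>0$, or let the interest rate be positive. Suppose that utility is comparable at high wealth to a power with risk aversion $A\ne1$, and that the constraint binds there. Beyond a critical multiple of $\log L$, the turnpike has a different risk aversion $A^*$, which lies between $A$ and $1$ and solves a single equation between growth rates (Theorem 2.2). In the setting of Grossman and Vila this coefficient is in substance theirs.

Third, for $A>1$ the critical horizon is exact. Below it the classical turnpike holds, so the limiting portfolio jumps at the threshold (Theorem 2.3).

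The explanation is that an agent far below $L$ cares mainly about *when* he will reach $L$. It is known that the Kelly rule reaches a distant goal fastest (Breiman (1961), Heath et al. (1987), Kardaras and Platen (2010)), and that discounting the arrival time leads to other constant proportions (Browne (1997); see also Højgaard and Taksar (1999)). In our setting such arguments determine the value function only up to a bounded error, which is as large as the effect to be identified. Our main tool shows that an estimate of this accuracy nevertheless determines the limiting policy. It needs neither smoothness nor concavity of the value function.

Section II sets out the model and the results, and Section III proves this tool. Sections IV and V treat the position limit and the credit line. Section VI returns to the consumption problem, and Section VII concludes.

## II. THE MODEL

### 2.1. A Portfolio Choice Problem with a Remote Constraint

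There are $N$ stocks and a riskless asset, called cash. A state variable $Y$ takes values in the torus $\mathbb T^d$. The interest rate is $r(Y_t)$. The cumulative excess returns $R$ and the state obey

$$dR_t=\mu(Y_t)dt+\sigma(Y_t)dB_t,\qquad dY_t=b(Y_t)dt+\eta(Y_t)dB_t,\tag{2.1}$$

where $B$ is an $(N+d)$-dimensional Brownian motion. We assume throughout that the coefficients are smooth and that, at every $y$,

- $r(y)\ge0$ and $\mu(y)\neq0$;
- the square matrix formed by the rows of $\sigma(y)$ and $\eta(y)$ is invertible.

The case $d=0$ is a constant opportunity set. We write $\Sigma=\sigma\sigma^\top$, $S_t=\exp\int_0^t r(Y_s)ds$, and $\mathcal L$ for the generator of $Y$.

The agent holds dollar amounts $X_t$ in the stocks and consumes at rate $C_t\geq0$. Except in Section VI, he does not consume before the horizon. His wealth satisfies

$$dW_t=(r(Y_t)W_t-C_t)dt+X_t\cdot dR_t,\qquad W_0=w>0,\quad Y_0=y.\tag{2.2}$$

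A progressively measurable policy for which (2.2) is defined is *admissible* if

$$W_t\ge0\qquad\text{and}\qquad X_t\in(kW_t+L)K.\tag{2.3}$$

Here $k\geq0$, and $K\subset\mathbb R^N$ is closed and convex with $0$ in its interior. When $k=0$ we assume that $K$ is compact. The constraint of Vila and Zariphopoulou corresponds to $N=1$, $k>0$ and $K=(-\infty,1]$.

The utility function $u$ is continuous and strictly increasing on $(0,\infty)$, with $u(0)=u(0+)$. The *value function* is $J_T(w,y)=\sup E\,u(W_T)$. Adding cash preserves admissibility, so $J$ is nondecreasing in $w$.

We use the weak formulation of the control problem. Since (2.3) is a pathwise restriction, the admissible laws form a measurable family that is stable under conditioning and concatenation. The dynamic programming principle (El Karoui and Tan (2013)) then says that $J$ is universally measurable and that, for every admissible policy and stopping time $\theta\le T$,

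$$E\,u(W_T)\le E\,J_{T-\theta}(W_\theta,Y_\theta)\le J_T(w,y).\tag{2.4}$$

We fix $(w,y)$ and let $L\to\infty$ along a sequence, with $T=T_L$. Admissible policies, one for each $L$, are *asymptotically optimal* if

$$E\,u(W_T)\ge J_T((1-o(1))w,y).$$

Optimal policies have this property. Policies with this property exist in all the cases below, because $J$ is finite and strictly increasing in $w$. (Final wealths are bounded in probability by Lemma 2.2, so extra cash raises expected utility by an amount bounded away from zero.)

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants independent of $L$, time, initial data and the policy.

### 2.2. The Long-Run Funds

Our limits are the long-run optimal portfolios of risk-sensitive control (Bielecki and Pliska (1999), Guasoni and Robertson (2012)). Let $A>0$ and $p=1-A$, and let $\Pi\subset\mathbb R^N$ be a closed convex set containing $0$. Consider the equation

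$$g=\mathcal L\chi+\frac p2|\eta^\top\nabla\chi|^2+r+\max_{\pi\in\Pi}\Big\{\pi\cdot(\mu+p\,\sigma\eta^\top\nabla\chi)-\frac A2\,\pi\cdot\Sigma\pi\Big\}.\tag{2.5}$$

***Lemma 2.1:*** *Equation (2.5) has a solution with $g\in\mathbb R$ and $\chi\in C^2(\mathbb T^d)$. The number $g$ is unique, and $\chi$ is unique up to a constant.*

*Proof:* See Appendix A. ■

The maximizer $\pi(y)$ is Lipschitz. The associated *fund* is defined by $F_0=1$ and $dF/F=r\,dt+\pi(Y)\cdot dR$. By Itô's formula,

$$D_t=\exp\{p(\log F_t+\chi(Y_t)-\chi(Y_0)-gt)\}$$

satisfies $dD/D=p(\sigma^\top\pi+\eta^\top\nabla\chi)\cdot dB$. It is therefore the density process of a probability $Q$, the long-run probability of Guasoni et al. (2014).

***Lemma 2.2:*** *Let $W\ge0$ satisfy (2.2) with $X_t\in W_t\Pi$, there being no restriction on $X$ if $\Pi=\mathbb R^N$.*

*(i) The process $W_t/F_t+\int_0^tC_s/F_s\,ds$ is a $Q$-supermartingale. It is a $Q$-local martingale if $\Pi=\mathbb R^N$.*

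*(ii) For every bounded stopping time $\theta$, $E[e^{-pg\theta}W_\theta^p]\asymp E_Q[(W_\theta/F_\theta)^p]$. The right side is at most $w^p$ if $p>0$, and at least $w^p$ if $p<0$.*

*Proof:* The $Q$-drift of the process in (i) is $(X-W\pi)\cdot(\mu+p\sigma\eta^\top\nabla\chi-A\Sigma\pi)/F$. By the first order condition in (2.5), it is nonpositive, and it is zero if $\Pi=\mathbb R^N$. Part (ii) follows from the boundedness of $\chi$ and Jensen's inequality. ■

Thus $g$ is the best growth rate of the certainty equivalent. For $\Pi=\mathbb R^N$ we write $g(A)$, $\pi^A$, $F^A$ and $Q^A$. For $\Pi=kK$ we write $g_k(A)$. The *Kelly fund* is $G=F^1$, for which $\pi^1=\Sigma^{-1}\mu$ and $Q^1=P$. We say that the constraint *binds at high wealth* if

$$\pi^A(y)\notin kK\quad\text{for some }y.\tag{2.6}$$

***Lemma 2.3:*** *(i) $g(A)>0$, $\pi^A\not\equiv0$ and $g_k(A)\geq0$. If $k>0$ or $\min r>0$, then $g_k(A)>0$.*

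*(ii) Under (2.6), $g_k(A)<g(A)$.*

*(iii) The function $p\mapsto p\,g(1-p)$ is continuous and strictly increasing on $(-\infty,1)$.*

*(iv) $g(A)\le g(1)$ for $A>1$.*

*Proof:* See Appendix A. ■

We will use two standard facts. Let $I_t=\int_0^tf(Y_s)ds+\int_0^t\phi(Y_s)\cdot dB_s$, with $f$ Lipschitz and $\phi$ bounded. Let $\bar f$ be the mean of $f$ under the invariant law of $Y$, which has a positive density. Applying Itô's formula to a solution of $\mathcal L\psi=\bar f-f$ gives

$$I_t=\bar f\,t+M_t+O(1),\tag{2.7}$$

where $M$ is a continuous martingale with $M_0=0$ and $d\langle M\rangle\lesssim dt$. The same holds under each $Q^A$. In particular, $\log F^A$ has $Q^A$-drift $r+\frac12\pi^A\cdot\Sigma\pi^A$, so it grows under $Q^A$ at a positive average rate, which we call $v(A)$.

Next, given finitely many funds $F^A$, choose $\delta\in(0,1]$ such that $\delta\pi^A(y)\in K$ for each of them and all $y$. Any buy-and-hold mixture of these funds and cash is then admissible as long as $W_t\le\delta L$.

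### 2.3. The Turnpike Theorems

We say that the policies *follow $F^A$ up to time $\theta$* if, as $L\to\infty$,

$$\sup_{t\le\theta}\Big|\frac{W_t}{wF^A_t}-1\Big|+\int_0^\theta\Big|\frac{X_t}{W_t}-\pi^A(Y_t)\Big|^2dt\longrightarrow0\quad\text{in probability.}$$

***Theorem 2.1:*** *Let $k=0$ and $r\equiv0$. Fix $\bar A>1$, and let $u$, which may depend on $L$, be a $C^2$ function with*

$$u'(W)>0,\qquad|Wu''(W)|\le\bar A\,u'(W)\qquad(W>0).\tag{2.8}$$

*Suppose that $\liminf T/\log L>1/g(\bar A)$. Take any levels $\bar w=\bar w_L\ge w$ with $\bar w/L\to0$, and let $\rho=T\wedge\inf\{t:wG_t=\bar w\}$. Then $P(\rho<T)\to1$, and asymptotically optimal policies follow the Kelly fund up to time $\rho$.*

*Remark 2.1:* Condition (2.8) is unaffected by a change in the unit of wealth. The theorem therefore also covers a constant positive interest rate, provided the position limit grows at that rate.

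For the next two theorems $u$ is fixed and is *of order $A$*, where $A>0$ and $A\ne1$. This means that $p\,u(W)\asymp W^p$ for large $W$, with $p=1-A$. Assume (2.6), and that $k>0$ or $\min r>0$. By Lemma 2.3 there is a unique $A^*$ such that

$$(1-A^*)\,g(A^*)=(1-A)\,g_k(A),\tag{2.9}$$

and it lies strictly between $A$ and $1$. Define

$$\kappa=\frac{A-A^*}{(A-1)(g(A)-g_k(A))}\quad\text{if }A>1,\qquad\kappa=\frac1{v(A^*)}\quad\text{if }A<1.\tag{2.10}$$

***Theorem 2.2:*** *Let $k>0$ or $\min r>0$, let $u$ be of order $A$, and assume (2.6). If $\liminf T/\log L>\kappa$, then asymptotically optimal policies follow $F^{A^*}$ up to every fixed time.*

When $k=0$ and $r\equiv0$ we have $g_k(A)=0$. In that case (2.9) gives $A^*=1$, and (2.10) gives $\kappa=1/g(A)$ for $A>1$.

***Theorem 2.3:*** *Let $k>0$, or $\min r>0$, or $r\equiv0$. Let $u$ be of order $A>1$, and assume (2.6). If $T\to\infty$ and $\limsup T/\log L<\kappa$, then asymptotically optimal policies follow $F^A$ up to every fixed time.*

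Taking $u(W)=-W^{1-\bar A}$ shows that the horizon in Theorem 2.1 cannot be shortened. On a logarithmic scale, this agent abandons his own portfolio for Kelly's at the horizon where his unconstrained certainty equivalent would reach $L$.

*Remark 2.2:* With one stock, constant coefficients and $\mu>0$, put $\gamma=\mu^2/(2\sigma^2)$ and let $K$ have right endpoint $1$. Then (2.6) reads $\mu>kA\sigma^2$, and the limiting stock share is $\mu/(A^*\sigma^2)$, where

$$(1-A^*)(r+\gamma/A^*)=(1-A)(r+\mu k-A\sigma^2k^2/2).$$

For $A>1$ we get $1/\kappa=r+\gamma/(AA^*)$. If $r=0$, the limiting share is an average of Kelly's and Merton's, with weight $(1-kA\sigma^2/\mu)^2$ on Kelly's.

## III. FROM THE VALUE FUNCTION TO THE OPTIMAL POLICY

We first describe the idea. Suppose that the value function agrees with a CRRA value function up to a bounded error of unknown shape. The ratio of wealth to the corresponding fund is a nonnegative supermartingale. Among many consecutive time intervals there is therefore one on which it hardly moves. If the intervals are long, the noise in the fund averages out the error on that interval. The agent then ranks the values of the ratio as a CRRA agent would, and the best ratio is $1$.

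Fix $A>0$, and write $F$, $Q$ and $D$ for the objects associated with $A$ and $\Pi=\mathbb R^N$. Let $P_m(x,y';\cdot)$ be the $Q$-law of $(x+\log F_m,Y_m)$ when $Y_0=y'$. Set

$$d_m(h)=\sup_{|x|\le h,\ y'}\ \|P_m(x,y';\cdot)-P_m(0,y;\cdot)\|,$$

where the norm is the supremum of the integral over test functions bounded by $1$.

***Lemma 3.1:*** *For every $h$, $d_m(h)\to0$ as $m\to\infty$.*

*Proof:* See Appendix B. ■

Let $U(z)=(z^p-1)/p$, with $U=\log$ if $A=1$. For each $L$, suppose we are given:

- a solution $W\geq0$ of (2.2), defined for all times, with $\xi=W/(wF)$;
- a bounded stopping time $\rho$, with $\rho=0$ if $A\neq1$;
- an adapted measurable random function $V_t(z)$, nondecreasing in $z\ge0$, and a number $\nu>0$;
- universally measurable functions $H_1,H_2$ of $(t,x,y')$, with $H_1\equiv1$ if $A=1$.

We require that $1/\Gamma\le H_1\le\Gamma$ and $|H_2|\le\Gamma$, for a constant $\Gamma$ independent of $L$. Put

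$$\Psi(t,z)=U(z)\,H_1(t,\log(zF_t),Y_t)+H_2(t,\log(zF_t),Y_t).$$

***Proposition 3.1:*** *Suppose that for all $Z>1$ and $n>0$ there are stopping times $\zeta=\zeta_L$ with the following properties.*

*(a) $Q(\zeta>\rho+n)\to1$.*

*(b) $V_t(z)=\alpha_t+\nu D_t(\Psi(t,z)+o(1))$, uniformly over outcomes, $t\le\zeta$ and $1/Z\le z\le Z$. Here $\alpha$ does not depend on $z$ and is bounded for each $L$.*

*(c) For each $\varepsilon\in(0,1)$ and all stopping times $\theta\le\zeta\wedge(\rho+n)$, $\ E\,V_\theta(1-\varepsilon)\le E\,V_\theta(\xi_\theta)+o(\nu)$.*

*Then the policies follow $F$ up to time $\rho+t_0$, for every $t_0\geq 0$.*

*Proof: Step 1: choice of constants.* Fix $t_0$ and $\varepsilon\in(0,1/2)$. For $Z>1/\varepsilon$ put $\Gamma_Z=\Gamma(1+|U(\varepsilon)|+U(Z+1))$. Then $|\Psi(t,z)|\le\Gamma_Z$ for $\varepsilon\le z\le Z+1$. Since $U(Z)/Z\to0$, we can choose $Z$, and then an integer $M$, such that

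$$\Gamma_Z/Z\le\varepsilon,\qquad\Gamma_ZZ^2/(M\varepsilon^2)\le\varepsilon.$$

By Lemma 3.1 we can choose successively $t_0=n_0<n_1<\dots<n_M$ such that, for every initial state of $Y$,

$$\Gamma_Z\,E_Q\big[d_{n_{j+1}-n_j}\big(|\log F_{n_j}|+\log(Z+1)\big)\big]\le\varepsilon.\tag{3.1}$$

None of these choices depends on $L$. Let $\zeta$ correspond to $Z+1$ and $n_M$.

*Step 2: a quiet interval.* By Lemma 2.2, $\hat\xi_t=\xi_t+\int_0^tC_s/(wF_s)\,ds$ is a nonnegative $Q$-local martingale. Stop both $\xi$ and $\hat\xi$ at the first time $\tau$ at which $\hat\xi=Z$. Then $\hat\xi$ is a bounded martingale, so its increments are orthogonal. Hence for some $j<M$, depending on $L$, the times $s=\rho+n_j$ and $s'=\rho+n_{j+1}$ satisfy

$$E_Q(\hat\xi_{s'}-\hat\xi_s)^2\le Z^2/M.$$

Let $\theta=s'\wedge\zeta\wedge\tau$ and $\mathcal E=\{\theta=s',\ \hat\xi_{s'}-\hat\xi_s\le\varepsilon\}$. By (a), the maximal inequality and Chebyshev's inequality,

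$$Q(\mathcal E^c)\le o(1)+1/Z+Z^2/(M\varepsilon^2)\le2\varepsilon/\Gamma_Z+o(1).$$

*Step 3: optimality.* Let $z=\xi_s+\varepsilon$ on $\mathcal E$ and $z=Z$ elsewhere. Then $\xi_\theta\le z$. The monotonicity of $V$, together with (b) and (c), gives $E_Q[\Psi(\theta,z)-\Psi(\theta,1-\varepsilon)]\ge-o(1)$. Changing the integrand on $\mathcal E^c$ costs at most $4\Gamma_ZQ(\mathcal E^c)$, so

$$E_Q[\Psi(s',\xi_s+\varepsilon)-\Psi(s',1-\varepsilon)]\ge-8\varepsilon-o(1).\tag{3.2}$$

*Step 4: averaging.* Let $m=n_{j+1}-n_j$ and

$$h_i=\int H_i(s',\log F_\rho+x',y')\,P_m(0,y;dx',dy').$$

Since either $H_1\equiv1$ or $\rho=0$, $h_1$ is a nonrandom number in $[1/\Gamma,\Gamma]$.

Let $z\in[\varepsilon,Z+1]$ be $\mathcal F_s$-measurable. Given $\mathcal F_s$, the pair $(\log(zF_{s'}/F_\rho),Y_{s'})$ has law $P_m(\log(zF_s/F_\rho),Y_s;\cdot)$. By (3.1) and the Markov property at $\rho$,

$$|E_Q[\Psi(s',z)-U(z)h_1-h_2]|\le\varepsilon.$$

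Apply this to both terms of (3.2). The unknown $h_2$ cancels, and we obtain

$$E_QU(\xi_s+\varepsilon)\ge U(1-\varepsilon)-10\Gamma\varepsilon-o(1).\tag{3.3}$$

*Step 5: conclusion.* The function $\Delta(z)=z-1-U(z)$ is nonnegative, and $\Delta(z)\geq A(1-z)^2/2$ for $z\le1$. Since $E_Q\hat\xi_s=1$, (3.3) yields

$$E_Q(\hat\xi_s-\xi_s)+E_Q\Delta(\xi_s+\varepsilon)=O(\varepsilon)+o(1),$$

where the constant depends only on $A$ and $\Gamma$. Consequently

$$E_Q|\hat\xi_s-1|=2E_Q(1-\hat\xi_s)^+\le2E_Q(1-\xi_s)^+=O(\sqrt\varepsilon)+o(1).$$

Now $s\ge\rho+t_0$, the process $\hat\xi-\xi$ is nondecreasing, and $\varepsilon$ is arbitrary. Doob's inequality shows that $\hat\xi$ and $\xi$ tend to $1$ in $Q$-probability, uniformly on $[0,\rho+t_0]$. This also holds for the unstopped processes, because $\hat\xi_\tau=Z>2$.

It follows that $\langle\hat\xi\rangle_{\rho+t_0}\to0$ in $Q$-probability. Since $d\langle\hat\xi\rangle=\xi^2|\sigma^\top(X/W-\pi^A)|^2dt$, this proves the assertion under $Q$. If $A=1$, then $Q=P$. Otherwise $\rho=0$, and $1/D_{t_0}$ is bounded in $L^2(Q)$, so the assertion also holds under $P$. ■

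*Remark 3.1:* In the final wealth problem we let the agent hold cash after $T$, and we take $V_t(z)=J_{T-t}(zwF_t,Y_t)$. Suppose that $\zeta\le T$ and that $wF_t\le\delta L$ for $t\le\zeta$. Then (c) holds for asymptotically optimal policies. Indeed, holding the fund until $\theta$ is admissible, so for large $L$, (2.4) gives

$$E\,V_\theta(1-\varepsilon)\le J_T((1-\varepsilon)w,y)\le E\,u(W_T)\le E\,V_\theta(\xi_\theta).$$

## IV. THE CASE OF A POSITION LIMIT

In this section $k=0$ and $r\equiv0$. We measure wealth in units of $L$, so the constraint is $X_t\in K$. Let $x^*(y)$ be a Borel maximizer of $\mu(y)\cdot x$ over $K$. The function $\mu\cdot x^*$ is Lipschitz and positive. Call its invariant mean $a$, and write $g=g(1)$. By (2.7),

$$\log G_t=gt+M_t+O(1),\qquad I_t:=\int_0^tx^*(Y_s)\cdot dR_s=at+M'_t+O(1).\tag{4.1}$$

Roughly, wealth can grow exponentially at rate $g$ until it is of order $1$, and only linearly at rate $a$ afterwards. Proposition 4.1 makes this precise.

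By Lemma 2.3 we can fix $A_1>\bar A$ and $\hat g$ such that

$$\limsup\frac{\log L}T<\hat g<g(A_1)\le g.$$

Put $q=A_1-1$. The constants below are uniform over all $u$ satisfying (2.8).

***Lemma 4.1:*** *Let $T\ge1$ and $c\asymp T$. Let $h$ be a random variable such that, for each $j$, $E|h|^j\lesssim T^{j/2}$. Let $W\geq0$ be a random variable.*

*(i) If $W\le c+h$ and $Eh\le O(1)$, then $E\,u(W)\le u(c)+O(u'(c))$.*

*(ii) If $W\ge c+h$, $Eh\ge-O(1)$ and $E\,W^{-q}\lesssim1$, then $E\,u(W)\ge u(c)-O(u'(c))$.*

*Proof:* See Appendix B. ■

***Proposition 4.1:*** *There is a constant $\Gamma_0$ such that, for $T\ge1$, $0\le\ell\le\hat gT$ and all $y$,*

$$|J_T(e^{-\ell},y)-u(c)|\le\Gamma_0\,u'(c),\qquad\text{where }c=a(T-\ell/g).$$

*Proof:* Note that $c\asymp T$, because $\hat g<g$.

*Upper bound.* Take any admissible policy. Let $\xi^*$ be the supremum of the nonnegative local martingale $e^\ell W/G$. Then $P(\log\xi^*>x)\le e^{-x}$. Define

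$$\theta=T\wedge\inf\{t:W_t=1\text{ or }G_t=e^\ell\}.$$

Considering the three ways in which $\theta$ can occur, we find

$$\log G_\theta\ge\ell-\log\xi^*-(\ell-\log G_T)^+.$$

By (4.1), the last term is at most $(|M_T|+O(1)-(g-\hat g)T)^+$. All its moments are therefore bounded.

Next, $W_\theta\le1$, $X$ is bounded, and $\mu\cdot X\le\mu\cdot x^*$. By (2.7),

$$W_T\le a(T-\theta)+M''_T-M''_\theta+O(1),$$

where $M''$ is a martingale with $d\langle M''\rangle\lesssim dt$. Substituting $g\theta=\log G_\theta-M_\theta+O(1)$ gives $W_T\le c+h$, with

$$h=M''_T-M''_\theta+\frac ag\big(M_\theta+\log\xi^*+(\ell-\log G_T)^+\big)+O(1).$$

The martingale terms have mean zero and $j$-th moments $O(T^{j/2})$. Lemma 4.1(i) applies.

*Lower bound.* Put half of the initial wealth in $G$ and half in $F^{A_1}$. Hold this mixture until the first time $\tau$ at which $W\ge\delta$. From then on use

$$X_t=(1-e^{-\epsilon W_t})\,x^*(Y_t),$$

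where $\epsilon>0$ is a small constant. This policy is admissible and keeps wealth positive.

Let $\Phi(W)=\epsilon^{-1}\log(e^{\epsilon W}-1)$, so that $\Phi(W)\le W$. After $\tau$, Itô's formula gives

$$d\Phi(W_t)=dI_t-\frac\epsilon2e^{-\epsilon W_t}d\langle I\rangle_t.\tag{4.2}$$

Let $c_1$ bound both $d\langle I\rangle/dt$ and $d\langle M'\rangle/dt$, and choose $\epsilon$ with $\epsilon c_1\max(1,q)\le a/2$. From (4.1), (4.2) and the exponential martingale of $M'$,

$$E[e^{-s\epsilon\Phi(W_{\tau+t})}\mid\mathcal F_\tau]\lesssim e^{-s\epsilon at/2}\qquad\text{for }s\in\{1,q\}.\tag{4.3}$$

We draw two consequences. First, let $\theta=\tau\wedge T$ and $\Lambda=\int_\theta^Te^{-\epsilon W_t}dt$. For $j\ge1$ we have $e^{-j\epsilon W}\le e^{-\epsilon\Phi(W)}$. Thus (4.3) and Minkowski's inequality show that all moments of $\Lambda$ are bounded.

Second, $W^{-q}\lesssim1+e^{-q\epsilon\Phi(W)}$, so $E[W_T^{-q};\tau\le T]\lesssim1$. On $\{\tau>T\}$ we have $W_T\ge e^{-\ell}F_T^{A_1}/2$, and by Lemma 2.2,

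$$E(e^{-\ell}F_T^{A_1})^{-q}\asymp e^{q(\ell-g(A_1)T)}\le1.$$

Hence $E\,W_T^{-q}\lesssim1$.

Finally, (4.2) gives

$$W_T\ge a(T-\theta)+M'_T-M'_\theta-O(1+\Lambda).$$

This is trivially true if $\tau>T$. Since $e^{-\ell}G_\theta/2\le W_\theta\le1$, we also have $g\theta\le\ell-M_\theta+O(1)$. Therefore $W_T\ge c+h$, with

$$h=\frac agM_\theta+M'_T-M'_\theta-O(1+\Lambda),$$

and Lemma 4.1(ii) applies. ■

*Proof of Theorem 2.1:* In units of $L$, initial wealth is $e^{-\ell}$, where $\ell=\log(L/w)$ and $\limsup\ell/T<\hat g$. We apply Proposition 3.1 with $A=1$ and with $V$ as in Remark 3.1. Given $Z$ and $n$, let

$$\zeta=\inf\{t:\ Ze^{-\ell}G_t=\delta\ \text{ or }\ |\log G_t-gt|=T^{2/3}\}.$$

Let $L$ be large. For $t\le\zeta$ we have $gt\le\ell+T^{2/3}$. Thus $\zeta<T$ and $T-t\asymp T$.

By (4.1), $\sup_{t\leq T}|\log G_t-gt|<T^{2/3}$ with probability tending to one. Moreover,

$$\sup_{t\le\rho+n}e^{-\ell}G_t\le(\bar w/L)\sup_{t\le n}G_{\rho+t}/G_\rho,$$

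which tends to $0$ in probability. Hence $P(\zeta>\rho+n)\to1$. This gives (a), and also $P(\rho<T)\to1$. Remark 3.1 gives (c).

For (b), let $t\le\zeta$ and $1/Z\le z\le Z$. Then

$$0\le\ell-\log(zG_t)\le\ell-gt+T^{2/3}+\log Z\le\hat g(T-t).$$

So Proposition 4.1 applies to $V_t(z)$, with

$$c=c_t+\frac ag\log z,\qquad c_t=a\Big(T-t+\frac{\log G_t-\ell}g\Big).$$

We have $c_t=c_0+O(T^{2/3})$ and $c_0\asymp T$. By (2.8), $u'(c)/u'(c_0)\to1$ uniformly. Taking $\nu=au'(c_0)/g$ and $\alpha_t=u(c_t)$, we get $u(c)=\alpha_t+\nu(\log z+o(1))$. Define

$$H_2(t,x,y')=\frac1\nu\Big[J_{T-t}(e^{x-\ell},y')-u\Big(a\Big(T-t+\frac{x-\ell}g\Big)\Big)\Big]$$

wherever this is defined and at most $2g\Gamma_0/a$ in absolute value, and put $H_2=0$ elsewhere. Then (b) holds, and the theorem follows. ■

## V. THE CASE OF A CREDIT LINE

We return to the original unit of wealth. Let $u$ be of order $A$, and put $p=1-A$, $p^*=1-A^*$ and

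$$\lambda=p\,g_k(A)=p^*g(A^*).$$

Unless stated otherwise, $k>0$ or $\min r>0$. We first estimate the value of arriving at wealth of order $L$.

***Lemma 5.1:*** *For large $L$ and all $t\geq0$ and $y$, $\ p\,J_t(\delta L,y)\asymp L^pe^{\lambda t}$.*

*Proof:* Let $F$ and $Q$ correspond to $A$ and $\Pi=kK$. Holding half of the initial wealth in $F$ and half in cash is admissible, and gives $W_t\ge\delta L(1+F_t)/2$. Since $EF_t^p\asymp e^{\lambda t}$, this bounds $J_t$ from below.

For the upper bound, we claim that every admissible policy with $W_0\le L$ satisfies

$$E_Q[(W_t+L)/F_t]\lesssim L.\tag{5.1}$$

If $k>0$, we convert the credit line into wealth, as in Lemma 2.1 of Vila and Zariphopoulou (1994). The process $\tilde W=W+LS/k$ satisfies (2.2), with $X\in\tilde W\cdot kK$. Thus (5.1) follows from Lemma 2.2(i).

If $k=0$, then $F=S$ and $d(W/S)=(X\cdot dR-C\,dt)/S$. Here $|X|\lesssim L$, the $Q$-drift of $R$ is bounded, and $S_t\ge e^{t\min r}$. Again (5.1) follows.

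Finally, $u(W_t)\le u(W_t+L)$ and $E(W_t+L)^p\asymp e^{\lambda t}E_Q[((W_t+L)/F_t)^p]$. Jensen's inequality and (5.1) complete the proof. ■

The value function is governed by two quantities:

$$\Theta_0=w^pe^{pg(A)T},\qquad\Theta=L^{p-p^*}w^{p^*}e^{\lambda T}.$$

The first is the size of the unconstrained value. The second comes from reaching $L$ and discounting the arrival time at rate $\lambda$.

***Proposition 5.1:*** *Let $L,T\to\infty$, and allow $(w,y)$ to vary with $\log w$ bounded. The following estimates hold for large $L$, with constants that do not depend on the sequence or on the bound for $\log w$.*

*(i) If $A>1$, then $-J_T(w,y)\asymp\Theta_0+\Theta$.*

*(ii) If $A<1$ and $\liminf T/\log L>\kappa$, then $J_T(w,y)\asymp\Theta$.*

*Proof:* For any policy, let $\tau$ be the first time at which $W=\delta L$, and let $\theta=\tau\wedge T$. By (2.4), $J_T(w,y)$ is the supremum over policies of

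$$E[J_{T-\tau}(\delta L,Y_\tau);\tau\le T]+E[u(W_T);\tau>T].\tag{5.2}$$

(i) Here $p<p^*<0$, and $-u(W)\gtrsim(1+W)^p$ for all $W\geq0$. Write $F=F^A$ and $Q=Q^A$.

We first show that $-J_T\gtrsim\Theta_0$. For any policy, $Q(W_T/F_T\le2w)\ge1/2$ by Lemma 2.2. Also $Q(1/F_T\le w)\to1$, because $v(A)>0$. Hence

$$E(1+W_T)^p\asymp e^{pg(A)T}E_Q[((1+W_T)/F_T)^p]\gtrsim\Theta_0.$$

Next we show that $-J_T\gtrsim\Theta$. For large $L$ we have $L^{p-p^*}w^{p^*}\le1$. Treating $W\le1$ and $W>1$ separately, we get

$$(1+W)^p\gtrsim L^{p-p^*}(W+w)^{p^*}\qquad(0\le W\le L).$$

With Lemma 5.1, this shows that the absolute value of (5.2) is at least a constant times

$$L^{p-p^*}e^{\lambda T}E[e^{-\lambda\theta}(W_\theta+wS_\theta)^{p^*}].$$

This is $\gtrsim\Theta$, by Lemma 2.2(ii) applied to $W+wS$ with risk aversion $A^*$.

For the opposite bound, hold $w/3$ in each of $F$, $F^{A^*}$ and cash until $\tau$. On $\{\tau\le T\}$ we have $\delta L\ge wF^{A^*}_\tau/3$, and so $L^p\lesssim L^{p-p^*}(wF^{A^*}_\tau)^{p^*}$. By Lemmas 5.1 and 2.2, the first term of (5.2) is $O(\Theta)$.

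On $\{\tau>T\}$ we have $W_T\ge w(1+F_T)/3$. The second term is therefore bounded in absolute value by

$$O(E(wF_T)^p)+|u(w/3)|\,P(wF_T\le3).$$

This is $O(\Theta_0)$ for large $L$, since

$$P(wF_T\le3)\asymp e^{pg(A)T}E_Q[F_T^{-p};wF_T\le3]=o(e^{pg(A)T}).$$

(ii) Here $0<p^*<p$, $\lambda>0$ and $\Theta\to\infty$. For $W\le L$ we have $u(W)\le O(1+L^{p-p^*}W^{p^*})$. By Lemmas 5.1 and 2.2(ii), (5.2) is at most a constant times

$$1+L^{p-p^*}e^{\lambda T}E[e^{-\lambda\theta}W_\theta^{p^*}]\lesssim\Theta.$$

For the lower bound, hold $w/2$ in $F^{A^*}$ and $w/2$ in cash until $\tau$. The second term of (5.2) is at least $-|u(w/2)|$, which is $o(\Theta)$. Let $\tau^*\ge\tau$ be the first time at which $wF^{A^*}/2=\delta L$. The first term is at least a constant times

$$L^pe^{\lambda T}E[e^{-\lambda\tau^*};\tau^*\le T]\asymp\Theta\;Q^{A^*}(\tau^*\le T).$$

The last probability tends to $1$, by (2.7) and $\liminf T/\log L>1/v(A^*)$. ■

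*Remark 5.1:* If $k=0$, $r\equiv0$ and $A>1$, then $p^*=\lambda=0$ and $\Theta=L^p$. The bounds $\Theta_0\lesssim-J_T\lesssim\Theta_0+\Theta$ still hold. Their proof uses Lemma 5.1 only through the inequality $-J_t(\delta L,y)\lesssim L^p$, which follows by holding cash.

*Proof of Theorems 2.2 and 2.3:* For $A>1$,

$$\log(\Theta/\Theta_0)=(A-1)(g(A)-g_k(A))\,(T-\kappa\log L)+O(1).$$

So $\Theta$ dominates under the hypothesis of Theorem 2.2, and $\Theta_0$ dominates under that of Theorem 2.3.

For Theorem 2.2 put $(A',\nu)=(A^*,\Theta)$, and for Theorem 2.3 put $(A',\nu)=(A,\Theta_0)$. Let $p'=1-A'$, and let $F$ and $\chi$ correspond to $A'$. Proposition 5.1 and Remark 5.1 give

$$p'J_{T-t}(we^x,y')\asymp\nu\,e^{p'(x-g(A')t)}.\tag{5.3}$$

For each $n$, this holds for large $L$ uniformly over $0\le t\le n$, $|x|\le n$ and $y'$, with constants independent of $n$. It therefore holds for $t,|x|\le2n_L$, where $n_L\to\infty$ slowly enough. We may also require $2n_L\le T$ and $we^{n_L}\le\delta L$.

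On this range define

$$H_1(t,x,y')=\frac{p'J_{T-t}(we^x,y')}{\nu\exp\{p'(x+\chi(y')-\chi(y)-g(A')t)\}},$$

and put $H_1=1$ elsewhere. Let $H_2=H_1/p'$, $\alpha=0$ and $\zeta=n_L\wedge\inf\{t:|\log F_t|=n_L\}$. Condition (a) of Proposition 3.1 is clear, (b) is an identity for large $L$, and (c) follows from Remark 3.1. ■

## VI. THE CONSUMPTION PROBLEM

We now take the objective of Vila and Zariphopoulou (1994),

$$J(w,y)=\sup E\int_0^\infty e^{-\beta t}u(C_t)\,dt,$$

subject to (2.2) and (2.3). They assume that the unconstrained value is finite, but observe that finiteness without the credit line is enough for $J$ to be finite. In the range of discount rates between these two conditions, a remote constraint again produces a portfolio that does not depend on $u$. Asymptotic optimality is defined as before.

***Theorem 6.1:*** *Let $u(0)=0$, and let $u$ be of order $A<1$. Suppose that $(1-A)g_k(A)<\beta<(1-A)g(A)$, and define $A_\beta\in(A,1)$ by*

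$$(1-A_\beta)\,g(A_\beta)=\beta.$$

*Then, as $L\to\infty$, asymptotically optimal policies follow $F^{A_\beta}$ up to every fixed time.*

*Proof:* Let $p=1-A$ and $p'=1-A_\beta$. The process $W_t+S_t\int_0^tC_s/S_s\,ds$ satisfies (2.2) without consumption, and it dominates $\int_0^tC_sds$. Since $u(C)\lesssim1+C^p$, Jensen's inequality and Lemma 2.2(ii) give, at any finite stopping time $\theta$,

$$E\Big[\int_\theta^{\theta+1}u(C_t)dt\,\Big|\,\mathcal F_\theta\Big]\lesssim1+W_\theta^p.\tag{6.1}$$

The proof of (5.1) applies for all $k\ge0$ and $r\ge0$ if its right side is multiplied by $1+t$. So $EW_t^p\lesssim L^p(1+t)^pe^{pg_k(A)t}$ whenever $W_0\le L$. Summing (6.1) over unit intervals, and using $\beta>pg_k(A)$, we get $J(\delta L,y)\lesssim L^p$. Consuming $\delta L$ over one unit of time gives the reverse bound.

Let $\tau_j$ be the first time at which $W=2^jw$, and let $j^*$ be the largest $j$ with $2^jw\le\delta L$. Lemma 2.2(ii), with risk aversion $A_\beta$, gives $Ee^{-\beta\tau_j}\lesssim2^{-jp'}$. By (6.1), the expected utility earned between $\tau_j$ and $\tau_{j+1}$ is $O(2^{-jp'}(1+(2^jw)^p))$. The expected utility earned after $\tau_{j^*}$ is $O(2^{-j^*p'}L^p)$. Since $p>p'$, summing gives

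$$J(w,y)\lesssim1+L^{p-p'}w^{p'}.$$

Conversely, hold $F=F^{A_\beta}$ without consuming until the time $\tau$ at which wealth reaches $\delta L$. Since $v(A_\beta)>0$, changing the measure gives $Ee^{-\beta\tau}\asymp(w/L)^{p'}$. Hence $J(w,y)\gtrsim L^{p-p'}w^{p'}$.

Thus (5.3) holds with $e^{-\beta t}J$ in place of $J_{T-t}$, with $A'=A_\beta$ and with $\nu=L^{p-p'}w^{p'}\to\infty$. The construction following (5.3) gives conditions (a) and (b) for $V_t(z)=e^{-\beta t}J(zwF_t,Y_t)$. For $\theta\le\zeta\wedge n$ and large $L$, dynamic programming gives

$$E\,V_\theta(1-\varepsilon)\le J((1-\varepsilon)w,y)\le E\int_0^nu(C_t)dt+E\,V_\theta(\xi_\theta).$$

By (6.1) and Lemma 2.2(ii), the expectation of the integral is bounded independently of $L$. This proves (c), and Proposition 3.1 applies. ■

## VII. CONCLUDING REMARKS

In the markets studied here, a distant constraint affects the limiting portfolio through one number: the rate at which the agent discounts the time needed to reach it. For final wealth this rate is $(1-A)g_k(A)$. It is positive for $A<1$ and negative for $A>1$, which accounts for the two directions found by Grossman and Vila. In Theorem 6.1 it is $\beta$. Under a position limit with zero interest it is zero for every utility satisfying (2.8), and the Kelly rule results.

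Several cases remain open. We have not treated the critical ratio $T/\log L\to\kappa$, nor horizons below $\kappa\log L$ when $A<1$. We give no rates of convergence. Our estimates use continuous prices and a compact state space, so they do not cover jumps or unbounded state variables. Proposition 3.1, however, makes no reference to the form of the constraint. It can be applied to other remote frictions once their value functions are known up to a bounded error.

## REFERENCES

Bielecki, T. and S. Pliska (1999), "Risk-Sensitive Dynamic Asset Management", *Applied Mathematics and Optimization* 39, 337-360.

Breiman, L. (1961), "Optimal Gambling Systems for Favorable Games", *Proceedings of the Fourth Berkeley Symposium* 1, 65-78.

Browne, S. (1997), "Survival and Growth with a Liability: Optimal Portfolio Strategies in Continuous Time", *Mathematics of Operations Research* 22, 468-493.

Cox, J. and C. Huang (1992), "A Continuous-Time Portfolio Turnpike Theorem", *Journal of Economic Dynamics and Control* 16, 491-507.

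Dybvig, P., L.C.G. Rogers and K. Back (1999), "Portfolio Turnpikes", *Review of Financial Studies* 12, 165-195.

El Karoui, N. and X. Tan (2013), "Capacities, Measurable Selection and Dynamic Programming", Parts I and II, arXiv:1310.3363 and arXiv:1310.3364.

Gilbarg, D. and N. Trudinger (1983), *Elliptic Partial Differential Equations of Second Order*, 2nd edition, Springer-Verlag.

Grossman, S.J. and J.-L. Vila (1992), "Optimal Dynamic Trading with Leverage Constraints", *Journal of Financial and Quantitative Analysis* 27, 151-168.

Guasoni, P., C. Kardaras, S. Robertson and H. Xing (2014), "Abstract, Classic, and Explicit Turnpikes", *Finance and Stochastics* 18, 75-114.

Guasoni, P. and S. Robertson (2012), "Portfolios and Risk Premia for the Long Run", *Annals of Applied Probability* 22, 239-284.

Heath, D., S. Orey, V. Pestien and W. Sudderth (1987), "Minimizing or Maximizing the Expected Time to Reach Zero", *SIAM Journal on Control and Optimization* 25, 195-205.

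Højgaard, B. and M. Taksar (1999), "Controlling Risk Exposure and Dividends Payout Schemes: Insurance Company Example", *Mathematical Finance* 9, 153-182.

Huang, C. and T. Zariphopoulou (1999), "Turnpike Behavior of Long-Term Investments", *Finance and Stochastics* 3, 15-34.

Huberman, G. and S. Ross (1983), "Portfolio Turnpike Theorems, Risk Aversion, and Regularly Varying Utility Functions", *Econometrica* 51, 1345-1362.

Kardaras, C. and E. Platen (2010), "Minimizing the Expected Market Time to Reach a Certain Wealth Level", *SIAM Journal on Financial Mathematics* 1, 16-29.

Kelly, J.L. (1956), "A New Interpretation of Information Rate", *Bell System Technical Journal* 35, 917-926.

Ladyzhenskaya, O. and N. Ural'tseva (1968), *Linear and Quasilinear Elliptic Equations*, Academic Press.

Latané, H. (1959), "Criteria for Choice among Risky Ventures", *Journal of Political Economy* 67, 144-155.

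Merton, R. and P. Samuelson (1974), "Fallacy of the Log-Normal Approximation to Optimal Portfolio Decision-Making over Many Periods", *Journal of Financial Economics* 1, 67-94.

Samuelson, P. (1971), "The 'Fallacy' of Maximizing the Geometric Mean in Long Sequences of Investing or Gambling", *Proceedings of the National Academy of Sciences* 68, 2493-2496.

Tian, W. and Z. Zhu (2020), "A Portfolio Choice Problem under Risk Capacity Constraint", arXiv:2005.13741.

Vila, J.-L. and T. Zariphopoulou (1994), "Optimal Consumption and Portfolio Choice with Borrowing Constraints", MIT Sloan Working Paper 3650-94; published in *Journal of Economic Theory* 77 (1997), 402-431.

## APPENDIX A

### THE ERGODIC EQUATION

Write (2.5) as $\mathcal L\chi+\mathcal H(y,\nabla\chi)=g$. The function $\mathcal H$ is locally Lipschitz, and $|\mathcal H(y,z)|\lesssim1+|z|^2$.

We use the following comparison principle. Let $(g,\chi)$ be a solution, and suppose that $\mathcal L\tilde\chi+\mathcal H(y,\nabla\tilde\chi)\le\tilde g$. Then $g\le\tilde g$, and $g<\tilde g$ if the inequality is strict at some point. Indeed, if $\tilde g\le g$, then $\tilde\chi-\chi$ is a supersolution of a linear elliptic equation with bounded coefficients and no zero-order term. It is constant by the strong maximum principle, which forces equality everywhere. The same holds with the inequalities reversed.

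*Proof of Lemma 2.1:* Uniqueness follows from the argument just given. For $p=0$, (2.5) is a Poisson equation.

Let $p\ne0$ and $\epsilon>0$. By the classical theory of equations with quadratic growth in the gradient (Ladyzhenskaya and Ural'tseva (1968), Chapter 4), the equation

$$\epsilon\chi_\epsilon=\mathcal L\chi_\epsilon+\mathcal H(y,\nabla\chi_\epsilon)$$

has a classical solution with $|\epsilon\chi_\epsilon|\le\sup|\mathcal H(\cdot,0)|$. The same theory bounds $\chi_\epsilon-\min\chi_\epsilon$ in a Hölder space $C^{2,\vartheta}$, in terms of the oscillation of $\chi_\epsilon$. It suffices to bound this oscillation uniformly and then let $\epsilon\to0$ along a subsequence.

We have $p\mathcal H(y,z)\ge c|z|^2-O(1)$ for some $c>0$. For $p>0$, take $\pi=0$. For $p<0$, enlarge $\Pi$ to $\mathbb R^N$. Since $\sigma^\top\Sigma^{-1}\sigma$ is a projection, this gives

$$p\mathcal H(y,z)\ge\frac{p^2}{2A}|\eta^\top z|^2-O(1+|z|).$$

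Hence $f=p\chi_\epsilon$ satisfies, for some $c'>0$ and uniformly in $\epsilon$,

$$c'|\nabla f|^2-O(1)\le-\mathcal Lf\lesssim1+|\nabla f|^2.$$

It follows that $\mathcal Le^{s_1f}\le O(1)e^{s_1f}$ for a small $s_1>0$, and $\mathcal Le^{s_2f}\ge-O(1)e^{s_2f}$ for a large $s_2$.

The weak Harnack inequality gives $\|e^{s_1f}\|_{L^{q_0}}\lesssim\min e^{s_1f}$ for some $q_0>0$. The local maximum principle gives $\max e^{s_2f}\lesssim\|e^{s_2f}\|_{L^{q_1}}$ for each $q_1>0$ (Gilbarg and Trudinger (1983), Theorems 9.22 and 9.20). Taking $q_1=s_1q_0/s_2$ bounds $\max f-\min f$. ■

*Proof of Lemma 2.3:* (i) At a minimum point of $\chi$ we have $\nabla\chi=0$ and $\mathcal L\chi\ge0$. At that point,

$$g\ge r+\max_{\pi\in\Pi}\{\pi\cdot\mu-A\,\pi\cdot\Sigma\pi/2\}.$$

The right side is nonnegative. It is positive if $r>0$, or if $0$ is interior to $\Pi$. When $\Pi=\mathbb R^N$, we also have $\pi^A=\Sigma^{-1}\mu/A\ne0$ at that point.

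(ii) Insert the unconstrained $\chi$ into the equation for $\Pi=kK$. The result is at most $g(A)$, and is strictly smaller wherever $\pi^A\notin kK$. Now apply the comparison principle.

(iii) For $\Pi=\mathbb R^N$, the function $f=p\chi$ solves

$$\mathcal Lf+\frac12|\eta^\top\nabla f|^2+pr+\frac p{2(1-p)}\big|\Sigma^{-1/2}(\mu+\sigma\eta^\top\nabla f)\big|^2=p\,g(1-p).$$

Keep $f$ fixed and replace $p$ by $p_1$ on the left. The change is zero or has the sign of $p_1-p$, and it is nonzero at a minimum point of $f$. It tends to $0$ uniformly as $p_1\to p$. The comparison principle gives both claims.

(iv) For $A>1$, Jensen's inequality and $E(F_t^A)^p\asymp e^{pg(A)t}$ give $E\log F_t^A\ge g(A)t-O(1)$. Since $F^A/G$ is a supermartingale, $E\log F^A_t\le E\log G_t=g(1)t+O(1)$. ■

## APPENDIX B

*Proof of Lemma 3.1:* Under $Q$, split the noise in $\log F$ into the part spanned by the noise in $Y$ and an orthogonal part. Conditionally on the path of $Y$, $\log F_m$ is then Gaussian. Its mean is an additive functional of the path, and its variance is $\int_0^m\varsigma(Y_t)dt$. Here $\varsigma$ is the squared length of the component of $\sigma^\top\pi^A$ orthogonal to the rows of $\eta$.

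By the invertibility assumption, $\varsigma>0$ wherever $\pi^A\ne0$. By Lemma 2.3(i) and (2.7), the conditional variance tends to infinity in probability, uniformly in the initial state.

The time-one transition density of $Y$ is bounded below. Copies of $Y$ started from $y$ and $y'$ can therefore be coupled so that their paths agree after a time with a geometric tail, uniformly in $y'$. After that time, the difference between the two conditional means stays constant, and so does the difference between the two conditional variances. Both differences are bounded in probability, uniformly over $|x|\le h$ and $y'$.

The total variation distance between the two conditional Gaussian laws thus tends to $0$ in probability, uniformly. Taking expectations proves the lemma. ■

*Proof of Lemma 4.1:* By (2.8), $u'(z)\le u'(c)\max(z/c,c/z)^{\bar A}$. Let $\tilde h$ be $h$ truncated to $[-c/2,c/2]$. The moment bounds show that $P(|h|>c/2)=O(T^{-j})$ for every $j$, and that $E|h-\tilde h|=O(1)$. By Taylor's formula,

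$$E\,u(c+\tilde h)=u(c)+u'(c)\big(E\tilde h+O(E\tilde h^2/c)\big)=u(c)+u'(c)(Eh+O(1)).$$

In case (i),

$$u(W)\le u(c+\tilde h)+u'(c)\,h\,(1+h/c)^{\bar A}\,\mathbf 1_{\{h>c/2\}}.$$

In case (ii),

$$u(W)\ge u(c+\tilde h)-u'(c)\,\frac{c^{\bar A}\,W^{1-\bar A}}{\bar A-1}\,\mathbf 1_{\{h<-c/2\}}.$$

In each case Hölder's inequality shows that the last term has expectation $O(u'(c))$. In case (ii) this uses $q>\bar A-1$. ■
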